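\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\outcome}{\mathsf{outcome}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\hgt}{\mathsf{ht}}
\newcommand{\mask}{\mathsf{mask}}
\newcommand{\step}{\mathsf{step}}
\newcommand{\Bad}{\mathsf{Bad}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\Lose}{\mathsf{Lose}}
\newcommand{\sinit}{s_{\mathsf{init}}}

\title{Doomsday Equilibria for Imperfect Information Games,
without Determinization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Multi-player games on graphs model protocols whose participants have their own
goals and see only part of the system. Chatterjee, Doyen, Filiot and Raskin
proved that deciding the existence of a doomsday equilibrium in such games of
imperfect information is {\sc ExpTime}-complete for reachability, safety,
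B\"uchi, co-B\"uchi and parity objectives. Their proof determinizes automata on
infinite words and solves Streett games.

We give a short proof of this theorem that uses neither tool. The problem
reduces in polynomial time to one two-player co-B\"uchi game with imperfect
information. A lexicographic minimality argument bounds the memory needed to win
that game, and a subset construction with counters then solves it.
\end{abstract}

\section{Introduction}

Games of infinite duration on finite graphs are the usual model for the
synthesis of reactive systems~\cite{BL69}. When a system has several components,
each with its own specification, the game has several players and one looks for
an equilibrium. If the components also have private variables, then the players
have imperfect information, and even the existence of a joint winning strategy
is undecidable in general~\cite{PR90}.

Chatterjee, Doyen, Filiot and Raskin~\cite{CDFR} found a solution concept that
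remains decidable. In a \emph{doomsday equilibrium} everybody wins, and each
player can guarantee alone that he loses only if everybody loses. The notion
extends the winning secure equilibria of~\cite{CHJ06} to any number of players,
and is motivated by fair exchange protocols. The main theorem of~\cite{CDFR}
(Theorem~2 in the arXiv version) states that the existence problem under
imperfect information is {\sc ExpTime}-complete for reachability, safety,
B\"uchi, co-B\"uchi and parity objectives. We reprove this theorem in full. The
separate classification of perfect information games in~\cite{CDFR} is not
treated here.

The original proof characterizes the outcomes of equilibria by three conditions.
It uses Safra-style determinization~\cite{Saf88,Pit07} to recognize the
observation sequences that are \emph{doomsday compatible}, solves Streett games
to find the prefixes that are \emph{good for retaliation}, and tests a product
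of all the resulting automata for emptiness. Determinization also underlies the
other tools we know for this task. It is used to solve two-player games whose
parity objective is not observable~\cite{CD10}. The Safraless procedures of
Kupferman and Vardi~\cite{KV05} and their variants with
counters~\cite{SF07,FJR09} avoid it in the algorithm, but rely on it in the
correctness proof to bound the size of a winning strategy.

Our proof has three parts.
\begin{enumerate}
\item \emph{(Co-B\"uchi games).} We prove directly that exponential memory
suffices in two-player co-B\"uchi games with imperfect information
(Lemma~\ref{lem:memory}). The known algorithm with counters then solves these
games in exponential time.
\item \emph{(Reduction).} We encode a whole strategy profile as one strategy in
one such game of polynomial size (Lemma~\ref{lem:reduction}). The same
construction serves all five classes of objectives, and needs no
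characterization of equilibrium outcomes.
\item \emph{(Lower bound).} One reduction gives hardness for all five classes,
already with two players (Lemma~\ref{lem:hard}).
\end{enumerate}
The upper bound takes for granted only the ordinal rank of a well-founded
relation and the union and intersection of nondeterministic B\"uchi automata. In
particular it uses no determinacy theorem. The lower bound uses the equality of
{\sc ExpTime} and alternating polynomial space~\cite{CKS81}.

Several ideas come from earlier work. Ordinal ranks, and the choice of a
lexicographically least tuple of ranks, are the method of signatures and
progress measures~\cite{SE89,EJ91,Kla91}; see~\cite{CO22} for a general account
of memory in these terms. Giving precedence to older sets of states is a feature
of the constructions of Safra and Piterman~\cite{Saf88,Pit07}. The counters are
those of~\cite{SF07,FJR09}. Letting one player propose an equilibrium while the
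other deviates is the principle of the suspect game~\cite{BBMU15}. The lower
bound is Reif's argument with a hidden tape cell~\cite{Rei84} (for safety see
also~\cite{BD08}), and is included for completeness. To our knowledge, the
reduction and the proof of Lemma~\ref{lem:memory} are new.

\section{Doomsday Equilibria for Imperfect Information Games}
\label{sec:defs}

This section recalls the model of~\cite{CDFR}.

\paragraph{{\bf Game arena}}
An $n$-player arena with imperfect information is a tuple
$G=(S,(S_i)_{1\le i\le n},\sinit,\Sigma,\Delta,(O_i)_{1\le i\le n})$. The finite
set $S$ of states is partitioned into $S_1,\dots,S_n$, and Player~$i$ moves at
the states of $S_i$. The initial state is $\sinit$, the finite set of actions is
$\Sigma$, and $\Delta:S\times\Sigma\to S$ gives the transitions. Each $O_i$ is a
partition of $S$, and at state $s$ Player~$i$ observes the block $O_i(s)$
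containing~$s$. A \emph{play} is a sequence $s_0a_0s_1a_1\dots$ with
$s_0=\sinit$ and $s_{t+1}=\Delta(s_t,a_t)$. In~\cite{CDFR} the players move in
cyclic order. Our upper bound does not need this convention, and our lower bound
respects it.

\paragraph{{\bf Strategies and views}}
Player~$i$ observes a prefix of a play with each state $s$ replaced by $O_i(s)$
and each action of another player replaced by a blank. An (observation-based)
\emph{strategy} $\lambda_i$ chooses an action at every prefix ending in $S_i$,
as a function of this observation. We write $\outcome_i(\lambda_i)$ for the set
of plays consistent with $\lambda_i$. A \emph{profile}
$\Lambda=(\lambda_1,\dots,\lambda_n)$ determines a single play
$\outcome(\Lambda)$.

Let $v_i(s)$ be $O_i(s)$ together with a bit telling whether $s\in S_i$. The
\emph{view} of Player~$i$ on a prefix is
$v_i(s_0\dots s_t)=v_i(s_0)\dots v_i(s_t)$. When he is to move, his observation
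determines his view. Conversely, on prefixes consistent with $\lambda_i$ the
view determines the observation, because his past actions can be recomputed one
by one from $\lambda_i$. So, without changing outcomes, we take strategies to be
functions of views, and we write plays as sequences of states.

\paragraph{{\bf Winning objectives}}
Player~$i$ has an objective $\varphi_i\subseteq S^\omega$, with complement
$\overline{\varphi_i}$. Given $T\subseteq S$, the \emph{reachability},
\emph{safety}, \emph{B\"uchi} and \emph{co-B\"uchi} objectives ask that the play
be in $T$ at some time, at all times, infinitely often, and from some time on,
respectively. Given priorities $S\to\mathbb N$, the \emph{parity} objective asks
that the least priority occurring infinitely often be even.

\paragraph{{\bf Doomsday equilibria}}
Define
\[
\Bad_0=\bigcup_{j=1}^n\overline{\varphi_j},
\qquad
\Bad_i=\overline{\varphi_i}\cap\bigcup_{j=1}^n\varphi_j
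\quad(1\le i\le n).
\]
A profile $\Lambda$ is a \emph{doomsday equilibrium} (DE) if
\begin{enumerate}
\item $\outcome(\Lambda)\notin\Bad_0$, that is, everybody wins; and
\item $\outcome_i(\lambda_i)\cap\Bad_i=\emptyset$ for $1\le i\le n$, that is, if
Player~$i$ follows $\lambda_i$ and loses, then everybody loses.
\end{enumerate}

\section{Complexity of Co-B\"uchi Games with Imperfect Information}
\label{sec:cobuchi}

A \emph{co-B\"uchi game} is a tuple $H=(Q,I,\Sigma,\delta,\obs,F)$, where $Q$ is
a finite set of states, $I,F\subseteq Q$, $\delta:Q\times\Sigma\to2^Q$, and
$\obs$ maps $Q$ onto a set $\Omega$ of observations. The set $I$ of initial
states is nonempty, and all its states have the same observation~$\star$. One
player, Eve, chooses the actions, and her opponent resolves the nondeterminism.

A \emph{history} is a word in $\star\,\Omega^*$, and a strategy $\sigma$ of Eve
maps histories to actions. A \emph{$\sigma$-path} is a finite or infinite
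sequence $q_0q_1\dots$ with $q_0\in I$ and
$q_{t+1}\in\delta(q_t,\sigma(\obs(q_0\dots q_t)))$. The strategy is
\emph{winning} if no $\sigma$-path visits $F$ infinitely often, and Eve
\emph{wins} $H$ if she has such a strategy. Visits to $F$ need not be
observable, and $\delta(q,a)$ may be empty. A strategy has \emph{memory} $M$ if
its action depends only on the current state of a deterministic automaton with
at most $M$ states that reads the observations after the initial~$\star$.

\begin{theorem}\label{thm:cobuchi}
Whether Eve wins a co-B\"uchi game with $N$ states can be decided in time
$2^{O(N^2\log N)}\cdot|\Sigma|^{O(1)}$.
\end{theorem}

\begin{example}
Remembering the set of possible current states is not enough. Let
$Q=I=\{z,q_a,q_b\}$ and $F=\{q_a,q_b\}$, with actions $a,b$ and a single
observation. Both actions lead from $z$ to every state. For $x\in\{a,b\}$, the
state $q_x$ has no successor under $x$ and loops under the other action. The set
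of possible states is always $Q$, but Eve wins exactly when she plays both
actions infinitely often.\hfill$\square$
\end{example}

\paragraph{{\bf Bounding the memory}}
We start from an arbitrary winning strategy. Eve will keep a list of sets of
states, oldest first, and imitate this strategy at the history that is most
favorable to her list.

\begin{lemma}\label{lem:memory}
If Eve wins a co-B\"uchi game with $N$ states, then she has a winning strategy
with memory $M=N!\,(N+1)^{N+1}$.
\end{lemma}

\begin{proof}
Fix a winning strategy $\sigma$. For a history $h$, let $K_h$ be the set of last
states of the $\sigma$-paths with observation sequence $h$.

\smallskip\noindent\emph{Ranks.}
Consider the graph on the pairs $(h,q)$ with $q\in K_h$ that has an edge from
$(h,q)$ to $(h\cdot\obs(q'),q')$ for each $q'\in\delta(q,\sigma(h))$. Write
$u\succ v$ if some path from $u$ to $v$ meets a state of $F$ before its last
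vertex. An infinite descending chain would give a $\sigma$-path that visits $F$
infinitely often. So $\succ$ is well-founded, and each vertex has an ordinal
rank $\rk(u)=\sup\{\rk(v)+1\mid u\succ v\}$. If there is an edge from $u$ to
$v$, then $v\succ w$ implies $u\succ w$. Hence, for every edge from $(h,q)$ to
$(g,q')$,
\begin{equation}\label{eq:rank}
\rk(g,q')\le\rk(h,q),\quad\text{with strict inequality if }q\in F.
\end{equation}

A \emph{cut} of $h$ is a set $K_h^{<\alpha}=\{q\in K_h\mid\rk(h,q)<\alpha\}$,
where $\alpha$ is an ordinal. The \emph{height} $\hgt_h(X)$ of a cut $X$ is the
least $\alpha$ with $X=K_h^{<\alpha}$. The cuts of $h$ form a chain of at most
$N+1$ sets, and any two of them satisfy
\begin{equation}\label{eq:cut}
X\subsetneq Y\iff\hgt_h(X)<\hgt_h(Y).
\end{equation}

\smallskip\noindent\emph{The new strategy.}
A \emph{list} is a nonempty tuple $L=(X_1,\dots,X_\ell)$ of cuts of a common
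history, with repetitions allowed. Among all histories that have
$X_1,\dots,X_\ell$ as cuts, let $h(L)$ be one for which
$(\hgt_h(X_1),\dots,\hgt_h(X_\ell))$ is lexicographically least. The
\emph{reduct} of $L$ keeps only the first occurrence of each set. Two tuples of
heights can first differ only at a first occurrence, so we may choose $h(L)$ to
depend only on the reduct.

The strategy $\sigma'$ starts with the list $(I)$; note that $I=K_\star$ is a
cut. When the list is $L$ and $h=h(L)$, it plays $\sigma(h)$. On the next
observation $o$, it
\begin{itemize}
\item replaces each entry $X$ by the cut $K_{ho}^{<\alpha}$, where
$\alpha=\hgt_h(X)$, and then
\item appends all the cuts of $ho$, in increasing order.
\end{itemize}
The result consists of cuts of $ho$, so it is again a list. Equal entries remain
equal, so the new reduct depends only on the old reduct and on~$o$. The reducts
can therefore serve as the memory of $\sigma'$. A reduct is determined by an
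ordering of $Q$ in which all its entries are initial segments, together with the
sizes of its entries, padded to $N+1$ numbers by repeating the last. So there
are at most $M$ reducts.

\smallskip\noindent\emph{The new strategy wins.}
Let $q_0q_1\dots$ be an infinite $\sigma'$-path. Let $L_t=(X_1^t,X_2^t,\dots)$
be the unreduced list at time $t$, and put $h_t=h(L_t)$ and
$g_t=h_t\cdot\obs(q_{t+1})$. Once the list has a $j$-th entry, define
\[
\alpha_j^t=\hgt_{h_t}(X_j^t),\qquad\beta_j^t=\hgt_{g_t}(X_j^{t+1}).
\]
The update gives $\beta_j^t\le\alpha_j^t$. As $g_t$ is a candidate in the choice
of $h_{t+1}$, we get
\[
(\alpha_1^{t+1},\dots,\alpha_j^{t+1})
\le_{\mathrm{lex}}(\beta_1^t,\dots,\beta_j^t)
\le_{\mathrm{lex}}(\alpha_1^t,\dots,\alpha_j^t).
\]
The lexicographic order on $j$-tuples of ordinals is well-founded. So for each
$j$ there is an ordinal $\alpha_j$ such that $\alpha_j^t=\beta_j^t=\alpha_j$ for
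all large $t$.

Say that $j$ \emph{covers} the path if $q_t\in X_j^t$ for some $t$.
By~\eqref{eq:rank} and the update rule, this then holds at all later times. The
index $1$ covers the path. Choose a covering index $i$ with $\alpha_i$ least,
and a time $t_0$ such that $q_t\in X_i^t$ and $\alpha_i^t=\beta_i^t=\alpha_i$
for all $t\ge t_0$.

Suppose that $q_t\in F$ for some $t\ge t_0$, and let $\gamma=\rk(h_t,q_t)$.
By~\eqref{eq:rank}, the cut $K_{g_t}^{<\gamma}$ contains $q_{t+1}$. Its height
is at most $\gamma$, and $\gamma<\alpha_i^t=\beta_i^t$. This cut is appended to
the list, say as $X_j^{t+1}$. Thus $j$ covers the path, and
$X_j^{t+1}\subsetneq X_i^{t+1}$ by~\eqref{eq:cut}. The strict inclusion
persists, since for every $u>t$, applying~\eqref{eq:cut} at $h_u$ and then at
$g_u$ gives
\[
X_j^u\subsetneq X_i^u
\ \Longrightarrow\
\beta_j^u\le\alpha_j^u<\alpha_i^u=\beta_i^u
\ \Longrightarrow\
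X_j^{u+1}\subsetneq X_i^{u+1}.
\]
Hence $\alpha_j<\alpha_i$, contrary to the choice of $i$. So the path avoids $F$
from time $t_0$ on.\qed
\end{proof}

\paragraph{{\bf Counting visits}}
The memory bound turns the game into a finite safety game, as
in~\cite{SF07,FJR09}.

\begin{proof}[of Theorem~\ref{thm:cobuchi}]
Write $[q\in F]$ for $1$ if $q\in F$ and $0$ otherwise. For
$f:Q\to\mathbb N\cup\{-\infty\}$, an action $a$ and an observation $o$, let
\[
\step(f,a,o)(q')=[q'\in F]+\max\{f(q)\mid q'\in\delta(q,a),\ \obs(q')=o\},
\]
where $\max\emptyset=-\infty$. Given a strategy $\sigma$, let $f_h(q)$ be the
largest number of visits to $F$ on a $\sigma$-path that has observation sequence
$h$ and ends in $q$. Then $f_\star$ does not depend on $\sigma$, and
$f_{ho}=\step(f_h,\sigma(h),o)$.

Let $W$ be the largest set of functions $Q\to\{-\infty,0,\dots,NM\}$ in which
every $f$ has an action $a_f$ such that $\step(f,a_f,o)\in W$ for all $o$. It is
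computed within the stated time by starting from all $(NM+2)^N$ functions and
repeatedly discarding one that has no such action. We claim that Eve wins iff
$f_\star\in W$.

If $f_\star\in W$, then playing $a_{f_h}$ at each history $h$ keeps $f_h$ in
$W$, so no path visits $F$ more than $NM$ times. Conversely, if Eve wins, take a
winning strategy $\sigma$ with memory $M$ from Lemma~\ref{lem:memory}. On a
$\sigma$-path with more than $NM$ visits to $F$, two of the visits would have
the same state and the same memory. Repeating the segment between them forever
would give a $\sigma$-path with infinitely many visits. So all the functions
$f_h$ are bounded by $NM$. With the actions $\sigma(h)$ they form a set with the
property required of $W$, and therefore $f_\star\in W$.\qed
\end{proof}

\section{Complexity of DE with Imperfect Information}
\label{sec:de}

We first reduce the existence of a DE to a co-B\"uchi game, and then prove the
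lower bound.

\paragraph{{\bf Generic reduction}}
The opponent secretly selects a player $i$ and makes the moves of all the
others. Eve, who at first sees nothing, spells out the play that the equilibrium
should produce. As soon as the real play looks different from hers to
Player~$i$, she is told $i$ and starts receiving his observations. The extra
choice $i=0$ lets the opponent test her play itself.

\begin{lemma}\label{lem:reduction}
Given an $n$-player arena $G$ with imperfect information and reachability,
safety, B\"uchi, co-B\"uchi or parity objectives, one can construct in
polynomial time a co-B\"uchi game $H$ such that $G$ has a DE iff Eve wins $H$.
\end{lemma}

\begin{proof}
Each $\varphi_j$ and each $\overline{\varphi_j}$ is recognized by a
nondeterministic B\"uchi automaton over $S$ with $O(|S|)$ states. For
reachability, safety and their complements, two states suffice. The other
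objectives and their complements are parity objectives. For these, the automaton
guesses an even priority and a time after which no smaller one occurs, and then
enters an accepting state whenever it sees that priority. By unions and at most
one binary intersection, we obtain for each $0\le i\le n$ a nondeterministic
B\"uchi automaton $A_i$ for $\Bad_i$ with $O(n|S|^2)$ states.

Put $S_0=S$ and let $v_0$ be a constant function. The states of $H$ are the
tuples $(i,r,s,p)$ with $0\le i\le n$, $r\in S\cup\{\bot\}$, $s\in S$, and $p$ a
state of $A_i$. Such a state is initial if $r=s=\sinit$ and $p$ is initial, and
it lies in $F$ if $p$ is accepting. Its observation is $\star$ if $r\ne\bot$,
and $(i,v_i(s))$ if $r=\bot$. Its successors under $a\in\Sigma$ are the tuples
$(i,r',s',p')$ such that
\begin{itemize}
\item $s'=\Delta(s,a)$ if $s\in S_i$, and $s'=\Delta(s,b)$ for some
$b\in\Sigma$ otherwise;
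\item $r'=\Delta(r,a)$ if $r\ne\bot$ and $v_i(\Delta(r,a))=v_i(s')$, and
$r'=\bot$ otherwise;
\item $p'$ is a successor of $p$ in $A_i$ on the letter $s$.
\end{itemize}

A strategy $\sigma$ of Eve determines actions $a_t=\sigma(\star^{t+1})$ and a
play $\rho=r_0r_1\dots$ of $G$, with $r_{t+1}=\Delta(r_t,a_t)$. For a view
$w=w_0\dots w_t$ of Player~$i$, let $m$ be the length of the longest common
prefix of $w$ and $v_i(\rho)$, and put
\[
\mask_i(w)=\star^m\,(i,w_m)\dots(i,w_t).
\]
Define the profile $\Lambda^\sigma$ by $\lambda_i(w)=\sigma(\mask_i(w))$. Its
outcome is $\rho$, because every player's view on $r_0\dots r_t$ is masked to
$\star^{t+1}$. The lemma follows from two claims.

First, \emph{$\sigma$ is winning iff $\Lambda^\sigma$ is a DE}. Consider a
$\sigma$-path with first component $i$ and third components $s_0s_1\dots$. By
induction on $t$, its second component at time $t$ is $r_t$ if
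$v_i(s_0\dots s_t)=v_i(r_0\dots r_t)$ and is $\bot$ otherwise, and Eve's history
is $\mask_i(v_i(s_0\dots s_t))$. So for $i\ge1$, the move from $s_t$ is that of
$\lambda_i$ if $s_t\in S_i$, and is unconstrained otherwise. The infinite
$\sigma$-paths with first component $i\ge1$ thus correspond exactly to the runs
of $A_i$ on plays in $\outcome_i(\lambda_i)$. Those with first component $0$
correspond to the runs of $A_0$ on $\rho$. Therefore $\sigma$ is winning iff
none of these runs is accepting, which is the definition of a DE.

Second, \emph{every profile $\Lambda$ has the form $\Lambda^\sigma$}. Let
$\rho=r_0r_1\dots$ be its outcome and $a_0a_1\dots$ the actions played along it,
and define $\mask_i$ from $\rho$ as above. Set $\sigma(\star^{t+1})=a_t$. Let
$w=w_0\dots w_t$ be a view at which Player~$i$ moves. If $w$ is a prefix of
$v_i(\rho)$, then $r_t\in S_i$, and $\lambda_i(w)=a_t=\sigma(\mask_i(w))$
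already holds. Otherwise $\mask_i(w)$ does not consist of stars only, and it
determines both $i$ and $w$. So we may set $\sigma(\mask_i(w))=\lambda_i(w)$.
Define $\sigma$ arbitrarily on the remaining histories.\qed
\end{proof}

\paragraph{{\bf Lower bound}}
We use the theorem of Chandra, Kozen and Stockmeyer~\cite{CKS81} that every
language in {\sc ExpTime} is accepted by an alternating Turing machine working
in polynomial space.

\begin{lemma}[{\sc ExpTime}-hardness]\label{lem:hard}
For each of the five classes of objectives, deciding the existence of a DE is
{\sc ExpTime}-hard in arenas with imperfect information where two players move
alternately.
\end{lemma}

\begin{proof}
Take such a machine, with one tape, and an input on which it uses at most $k$
cells. We may assume that every computation halts (add a step counter), and that
each non-halting control state has two transitions, possibly equal, on each tape
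symbol.

Player~2 sees everything, and begins by choosing a cell $c\le k$. From then on
the arena stores $c$ and its content, which are hidden from Player~1. It also
stores the control state, the head position and the last transition, which he
sees. In each round Player~1 announces a symbol and a bit, and then Player~2
chooses a bit. If the head is on $c$ and the symbol is not the content of $c$,
the play moves to $\Lose$. Otherwise a transition on the announced symbol is
applied to the stored data. It is selected by Player~1's bit at an existential
control state and by Player~2's bit at a universal one. Acceptance leads to
$\Win$, while rejection or leaving the $k$ cells leads to $\Lose$. Both $\Win$
and $\Lose$ are absorbing cycles with one state for each player. The arena is
constructible in polynomial time.

Let $\varphi_2=S^\omega$, and let $\varphi_1$ contain all plays that reach
$\Win$ and none that reach $\Lose$. Each class has such objectives: for
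$\varphi_1$ take $T=S\setminus\Lose$ for safety, $T=\Win$ for reachability,
B\"uchi and co-B\"uchi, and priority $0$ on $\Win$ and $1$ elsewhere for parity.
Then $\Bad_0=\Bad_1=\overline{\varphi_1}$ and $\Bad_2=\emptyset$. So a DE exists
iff $\outcome_1(\lambda_1)\subseteq\varphi_1$ for some $\lambda_1$.

If the machine accepts, Player~1 reconstructs the tape from the transitions,
announces the scanned symbols truthfully, and follows an accepting computation
tree. Every outcome then reaches $\Win$. Conversely, let
$\outcome_1(\lambda_1)\subseteq\varphi_1$. Suppose that some outcome contains a
false announcement, the first one being made with the head on cell $d$. Let
Player~2 choose $c=d$ and the same bits. Up to that announcement Player~1 has
the same view, so he makes it again and the play reaches $\Lose$, a
contradiction. Thus all outcomes simulate actual computations. These halt
without reaching $\Lose$, whatever the universal choices, so the machine
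accepts.\qed
\end{proof}

\begin{theorem}[Chatterjee, Doyen, Filiot and Raskin~\cite{CDFR}]
\label{thm:main}
For each of the classes of reachability, safety, B\"uchi, co-B\"uchi and parity
objectives, it is {\sc ExpTime}-complete to decide whether an $n$-player arena
with imperfect information and $n$ objectives from that class has a doomsday
equilibrium. Here $n$ is part of the input, and the objectives need not be
observable.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:reduction} and Theorem~\ref{thm:cobuchi} give membership, and
Lemma~\ref{lem:hard} gives hardness.\qed
\end{proof}

\section{Conclusion}

We have proved the {\sc ExpTime}-completeness theorem of~\cite{CDFR} for its
five classes of objectives, without determinization and without Streett games.
The reduction also shows why the problem is decidable. Each retaliation
condition involves the strategy of one player only, and the strategies have to
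agree on just one play, so a single player with imperfect information can choose
all of them.

The upper bound uses the objectives only through the automata $A_i$. It
therefore also holds when the players have objectives from different classes,
and whenever every $\varphi_j$ and every $\overline{\varphi_j}$ is given by a
nondeterministic B\"uchi automaton. We have not tried to optimize the exponent
in the running time.

\end{document}
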